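# Do Substitutes Remain Substitutes Under Dynamic Logit Pricing? Monotonicity for Any Number of Products at Low Market Share, and a Five-Product Counterexample

Claude

*Autonomous unpublished manuscript*

A firm that prices perishable substitutes expects a unit of one product to be worth less when it holds more of another. This is known for any number of vertically differentiated products with linear utility, but under multinomial logit demand only for two. We show that the property is false in general under logit demand and true at low market share. Suppose that the products that can run out would attract at most 15% of arriving customers at myopically optimal prices. Then, for any number of products, inventories, horizon and arrival probabilities, every marginal value is non-increasing in every inventory and non-decreasing in the remaining time. Each optimal price is also non-increasing in its own product's inventory. In contrast, we construct a five-product instance in which an extra unit of one product strictly raises the marginal value of another. The instance has a market share close to one, extremely large parameters, and an arrival probability of one in all but the last three periods.

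*Key words:* dynamic pricing, revenue management, perishable products, multinomial logit, horizontal differentiation, submodularity

## 1. Introduction

An airline with several daily departures on a route, or a retailer with one garment in several colors, must price its products jointly. Each optimal price is a current markup plus the marginal value of the unit being sold. Managers reason about marginal values with three rules. A unit is worth less when the firm has more of the same product, when it has more of a substitute, and when it has less time to sell.

Akçay, Natarajan and Xu (2010) asked how the nature of product differentiation shapes the optimal policy. For vertically differentiated products (their $V$ model), they proved all three rules for any number of products. For horizontally differentiated products under multinomial logit (MNL) demand (their $H$ model), they showed that optimal *prices* need not be monotone, and attributed this to opposing movements of the markup and the marginal value. That leaves open whether the *marginal values* obey the rules. Suh and Aydin (2011) proved that they do for two products. To our knowledge, neither a proof nor a counterexample has been available for larger assortments.

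A third product introduces a new force. More stock of product $i$ lowers the marginal value of product $l$. This encourages the firm to sell $l$ sooner, which leaves later demand to product $j$. Thus $i$ competes with $j$ directly but helps it indirectly. We establish two results about the balance between these effects.

First, the direct effect prevails when the products that can run out have a combined myopic market share of at most 15% (Theorem 1). Under this condition, the $H$ model has all four properties that Akçay et al. proved for the $V$ model in their Theorem 3. The constant does not depend on the number of products, the inventories, the horizon or the arrival probabilities. The proof identifies a bound on the strength of substitution that the optimality equation preserves.

Second, some restriction is necessary. With five products and a market share close to one, optimal revenue need not be submodular in inventory (Theorem 4). Two products can be substitutes for every customer and yet complements for the firm. The construction keeps preferences fixed over time and varies the arrival probability only in the last three periods. Its parameters are far larger than those of any application.

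Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 present the two results, and Section 6 discusses implications and remaining questions. Proofs follow the references.

## 2. Related Literature

For a single product, Gallego and van Ryzin (1994) and Zhao and Zheng (2000) establish the basic monotonicity results. Gallego and van Ryzin also solve the exponential-demand model, in which the exponential of the value function satisfies a linear equation. We use that linear structure in Section 5.

For multiple products, Zhang and Cooper (2009) develop bounds and heuristics for pricing parallel flights. Dong et al. (2009) characterize optimal MNL prices by treating purchase probabilities as the decisions, and Li and Huh (2011) express such solutions through the Lambert function. The closest papers to ours are Akçay et al. (2010) and Suh and Aydin (2011). Su et al. (2026) draw on these structural results to motivate learning marginal values for large assortments.

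Two other results help to locate ours. Sun and Udwani (2026) prove that expected sales are submodular in inventory in a stock-out substitution model with a fixed common price. There the firm cannot respond to its inventory by repricing. Ide (2024) gives a static example in which gross substitutes are complements in profit. That cannot occur in one-period MNL pricing, where optimal revenue is a concave function of total product weight, so our counterexample is a dynamic phenomenon.

Proving structure by finding a class of functions that the dynamic programming operator preserves is a standard method (see Koole 2006). Our contribution is the class, whose key inequality plays the role of a diagonal dominance condition.

## 3. Pricing of Horizontally Differentiated Products

### 3.1. Dynamic Programming Formulation

We use the $H$ model of Akçay et al. (2010). A firm sells $n$ products without replenishment, and $t$ counts the periods remaining. In period $t$, one customer arrives with probability $\lambda_t\in[0,1]$, independently of other periods. At prices $p$, she buys product $j$ with probability

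$$\alpha_j=\frac{e^{(\theta q_j-p_j)/\mu}}{1+\sum_l e^{(\theta q_l-p_l)/\mu}},$$

and buys nothing with probability $\alpha_0$. Here $q_j$ is the product's rating, and $\theta,\mu>0$ are constants. Products that are out of stock have infinite prices.

We measure money in units of $\mu$ and define the *weight* $w_j=e^{\theta q_j/\mu-1}$. Then

$$p_j=1+\log w_j+\log(\alpha_0/\alpha_j).\tag{1}$$

Let $V_t(x)$ be the optimal expected revenue with inventory vector $x$, where $V_0=0$. Write $e_j$ for the $j$th unit vector and $|x|=\sum_jx_j$. For $x_j\ge1$, the marginal value of product $j$ is $\Delta_jV_t(x)=V_t(x)-V_t(x-e_j)$.

### 3.2. Optimal Prices

Let $W$ be the Lambert function, defined by $W(z)e^{W(z)}=z$. We use the following known solution of the one-period problem (Dong et al. 2009, Li and Huh 2011). For positive numbers $z_j$ with sum $z$,

$$\max_{\alpha}\ \sum_j\alpha_j\Big(1+\log z_j+\log\frac{\alpha_0}{\alpha_j}\Big)=W(z).\tag{2}$$

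The maximum is over probability vectors with $\alpha_0>0$. It is attained at $\alpha_0=1/(1+W(z))$ and $\alpha_j=z_jW'(z)$. Consequently,

$$V_t(x)=V_{t-1}(x)+\lambda_tm_t(x),\qquad m_t(x)=W\Big(\sum_{j:x_j\ge1}w_je^{-\Delta_jV_{t-1}(x)}\Big),\tag{3}$$

and the optimal prices are

$$p_{jt}(x)=1+m_t(x)+\Delta_jV_{t-1}(x).\tag{4}$$

## 4. Structural Properties at Low Market Share

### 4.1. Monotonicity of Marginal Values and Prices

Let $J$ be the set of products that may run out. Each product outside $J$ has at least as many units as there are periods left, so its marginal value in (3) is zero. We therefore regard $V_t$ as a function on $\mathbb Z_+^J$. The choice $J=\{1,\dots,n\}$ is allowed.

The *myopic share* of $J$ is the probability that an arriving customer buys from $J$ when all products are offered at the prices that maximize one-period revenue. By (2), it equals

$$A(J)=\Big(\sum_{j\in J}w_j\Big)\,W'\Big(\sum_{l=1}^nw_l\Big).$$

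**Theorem 1.** *Suppose $A(J)\le0.15$. Then, for any arrival probabilities, all $t$, all $x\in\mathbb Z_+^J$, and all $i,j\in J$ with $x_j\ge1$:*

*(a) $\Delta_jV_t(x)$ is non-decreasing in $t$.*

*(b) $\Delta_jV_t(x)$ is non-increasing in $x_i$ for $i\ne j$.*

*(c) $\Delta_jV_t(x)$ is non-increasing in $x_j$.*

*(d) If $t\ge1$ and $\lambda_{t+1}\le\lambda_t$, then $V_{t+1}(x)-V_t(x)\le V_t(x)-V_{t-1}(x)$.*

**Proof.** See Appendix EC.3.

When every product may run out, the condition reads $\sum_jw_j\le\frac3{17}e^{3/17}\approx0.21$. It describes markets in which most shoppers leave without buying. The theorem also covers markets with any total purchase probability, provided the scarce products account for at most 15% of arrivals. The numerical examples of Akçay et al. have larger shares and are not covered.

The condition limits the interaction within one period only. Over a long horizon, the products may all sell out and their marginal values may be arbitrarily large.

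**Corollary 2.** *Suppose $A(J)\le0.15$, and let $j\in J$ and $k\ne j$ be in stock.*

*(a) The price $p_{jt}(x)$ and the price difference $p_{jt}(x)-p_{kt}(x)$ are non-increasing in $x_j$. The optimal purchase probability of $j$ is non-decreasing in $x_j$.*

*(b) The markup $1+m_t(x)$ and the total purchase probability are non-decreasing in every inventory and non-increasing in $t$.*

*(c) $\Delta_jV_t(x)$ is at most its value when the other products of $J$ are sold out, and at least its value when they never run out. Each bound is computed by a one-dimensional dynamic program.*

**Proof.** See Appendix EC.3.

Theorem 1 and part (b) confirm, at low share, the explanation that Akçay et al. drew from their computations. A change in time or inventory moves the markup and the marginal value in (4) in opposite directions. The premium of a scarce product over a surplus product equals its marginal value, so it has the same inventory and time monotonicity as prices in the $V$ model.

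### 4.2. An Invariant Class of Value Functions

Let $b=\sum_{l\notin J}w_l$ and $r=-W'(b)/W''(b)$, so that $r=1/2$ when $b=0$. For a function $V$ on $\mathbb Z_+^J$, define

$$s_l(x)=\frac{2w_l}{r}\,e^{-\Delta_lV(x)}\quad\text{if }x_l\ge1,\qquad s_l(x)=0\quad\text{if }x_l=0.$$

Put $S=\sum_{l\in J}s_l$ and $\Phi(S)=W(b+rS/2)$. One step of (3) then replaces $V$ by $V^+=V+\lambda\Phi(S)$.

Let $\mathcal K$ be the class of functions $V$ that satisfy the following wherever the arguments are defined:

- **(K1)** $S(x)\le6/7$.
- **(K2)** $s_l(x-e_i)\le s_l(x)$ for all $i$ and $l$.
- **(K3)** $\dfrac{s_k(x)}{1+s_i(x)}\le\dfrac{s_k(x-e_i)}{1+s_i(x-e_i)}$ for all $k\ne i$.

Condition (K2) is submodularity together with concavity in each coordinate. Condition (K3) limits the effect of a unit of $i$ on other products in terms of its effect on $i$ itself. This upper bound on substitution keeps the indirect effect of Section 1 below the direct effect.

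**Proposition 3.** *If $V\in\mathcal K$ and $\lambda\in[0,1]$, then $V^+\in\mathcal K$.*

**Proof.** See Appendix EC.2.

## 5. Complementarity at High Market Share

**Theorem 4.** *There are a five-product $H$ model with $\lambda_t=1$ for all $t\ge4$, a horizon $T$, an inventory vector $x$, and products $i\ne j$ such that*

$$\Delta_jV_T(x+e_i)>\Delta_jV_T(x).$$

Adding products with sufficiently small weights extends the example to every $n>5$. The construction has two parts, both stated in terms of the operator

$$(Lf)(x)=\sum_{l:x_l\ge1}w_lf(x-e_l).$$

On a finite box of inventory vectors, $L$ is nilpotent, so $e^{\tau L}$ is a polynomial in $\tau L$. The function $\log(e^{\tau L}e^V)$ is the value of selling for $\tau$ units of time under *independent* exponential demands and then receiving $V$. The first part shows that one additional premium product can create such a phase inside the $H$ model.

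**Proposition 5.** *Fix $n$ products, a box $B=\{x:0\le x\le\kappa\}$, and $\tau>0$. Suppose $\lambda_1,\dots,\lambda_h<1$ and $\lambda_t=1$ for $t>h$. Let $\hat V_t(y,x)$ be the optimal revenue when the firm also holds $y$ units of a product of weight $w_*$. Then there is a sequence of weights $w_*$, inventories $K$, horizons $T$ and constants $C_*$ along which*

$$\hat V_T(K,x)-C_*\ \longrightarrow\ \log\big(e^{\tau L}e^{V_{h+4}}\big)(x)\qquad\text{for all }x\in B.$$

**Proof.** See Appendix EC.4.

For most of the season, the premium product takes almost every customer. The other products sell so rarely that they barely compete with each other. With probability tending to one, the premium product sells out with exactly $h+4$ periods left.

The second part shows that a phase of independent demands, followed by seven logit periods, can produce complementarity.

**Proposition 6.** *There are four products, a number $\tau>0$, an integer $X$, and arrival probabilities $\lambda_1,\lambda_2,\lambda_3<1$ and $\lambda_4=\dots=\lambda_7=1$, such that $G=\log(e^{\tau L}e^{V_7})$ satisfies*

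$$G(X,X,1,1)+G(X,X,0,0)>G(X,X,1,0)+G(X,X,0,1).\tag{5}$$

**Proof.** See Appendix EC.5.

**Proof of Theorem 4.** Apply Proposition 5 with $h=3$ to the instance of Proposition 6. The constants $C_*$ cancel in (5), so $\hat V_T(K,\cdot)$ eventually satisfies the same strict inequality. Take $i=3$ and $j=4$. ∎

In the example, products 1 and 2 are equally rated, product 3 is better, and product 4 is worse. The firm reserves one unit for a rare final customer. If it owns product 4, that product serves as the reserve, and the firm carries one fewer unit of products 1 and 2 into the closing periods. With this smaller closing assortment, the option of carrying product 3 turns out to be worth slightly more.

## 6. Conclusions

The results have two implications for managing horizontally differentiated assortments.

(1) When scarce products have a myopic share of at most 15%, the usual rules for marginal values are valid for an assortment of any size. They can be imposed on approximations of the value function without excluding the true one.

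(2) Logit substitution by customers does not, by itself, make inventories substitutes for the firm. The contrast between the $V$ and $H$ models extends to the value function, and structural results for two products cannot be assumed to generalize.

We do not claim that 15% is the best threshold. At larger shares, we have not determined whether submodularity holds for three or four products, or when the arrival probability is constant. Parts (a), (c) and (d) of Theorem 1 also remain open at larger shares.

# Proofs of Statements

## EC.1. Properties of the One-Period Revenue

**Lemma EC1.**

*(i) $\Phi(S)=\psi(\log(2+S))$ for $S\ge0$, where $\psi:\mathbb R\to\mathbb R$ is convex with slopes in $[0,1]$.*

*(ii) $\Phi(S)=\chi(\log(3+S))$ for $S\in[0,1]$, where $\chi:\mathbb R\to\mathbb R$ is concave with slopes in $[0,3/2]$.*

*(iii) $e^{\lambda\Phi}$ is concave for $\lambda\in[0,1]$.*

*(iv) If $A(J)\le0.15$, then $\sum_{j\in J}2w_j/r\le6/7$.*

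**Proof.** For $\sigma\ge0$, let $m=W(b+\sigma)$ and $R(\sigma)=1/W'(b+\sigma)=(1+m)e^m$. Differentiation gives

$$R'=\frac{2+m}{1+m}\in(1,2],\qquad\Big(\frac R{R'}\Big)'=1+\frac1{(2+m)^2}\in\Big[1,\frac54\Big].$$

Also, $R$ is concave and $r=R(0)/R'(0)$. Putting $\sigma=rS/2$, we obtain

$$2+S\le-\frac{\Phi'}{\Phi''}\le2+\frac54S,\qquad0<\Phi'\le\frac1{2+S},\qquad\Phi''=-R'\,(\Phi')^2.$$

Hence $(2+S)\Phi'$ is non-decreasing and at most 1. On $[0,1]$, $(3+S)\Phi'$ is non-increasing and at most $3/2$. Extending by tangent lines proves (i) and (ii). The last identity proves (iii).

For (iv), take $\sigma=\sum_{j\in J}w_j$. Concavity gives $R(\sigma)\le R'(0)(r+\sigma)\le2(r+\sigma)$. Thus $\sigma=A(J)R(\sigma)\le0.3(r+\sigma)$, or $\sigma/r\le3/7$. ∎

## EC.2. Proof of Proposition 3

Write $m(x)=\Phi(S(x))$ and $N(x)=2+S(x)\in[2,3]$. For $x_l\ge1$, the quantities associated with $V^+$ are

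$$s_l^+(x)=s_l(x)\,e^{-\lambda(m(x)-m(x-e_l))}.$$

We use two facts repeatedly. First, for distinct products $i,k$ in stock, the definition of $s$ gives

$$\frac{s_i(x-e_k)}{s_i(x)}=\frac{s_k(x-e_i)}{s_k(x)}.\tag{EC.1}$$

Second, (K3) can be written as

$$s_l(x)-s_l(x-e_i)\le s_l(x)\,\frac{s_i(x)-s_i(x-e_i)}{1+s_i(x)},\qquad l\ne i.\tag{EC.2}$$

**Proof of (K1).** By (K2), $m$ is non-decreasing. Hence $s_l^+\le s_l$.

**Proof of (K2) for $l=i$.** The case $x_i=1$ is trivial, so let $x_i\ge2$ and $y=x-e_i$. By (K2) and (K3), no summand of $N$ grows from $y$ to $x$ by a larger factor than $s_i$ does. Lemma EC1(i) therefore gives

$$m(x)-m(y)\le\log\frac{N(x)}{N(y)}\le\log\frac{s_i(x)}{s_i(y)}.\tag{EC.3}$$

It follows that $s_i^+(x)\ge s_i(y)\ge s_i^+(y)$.

**Proof of (K2) for distinct products.** Let $i\ne j$ be in stock at $x$. Put $x''=x-e_i-e_j$ and

$$D(x)=V(x-e_i)+V(x-e_j)-V(x)-V(x'')\ge0.$$

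We must show that the corresponding quantity $D^+(x)$ is non-negative. For each $l$ in stock, let $\varepsilon_{il}=1-s_l(x-e_i)/s_l(x)$. Define

$$g_i=s_i(x)\varepsilon_{ii},\qquad\sigma_i=\sum_ls_l(x)\varepsilon_{il}=S(x)-S(x-e_i),$$

and similarly for $j$. Set $\varepsilon=\varepsilon_{ij}=\varepsilon_{ji}=1-e^{-D(x)}$.

If $x''_l\ge1$, then

$$s_l(x'')=s_l(x)(1-\varepsilon_{il})(1-\varepsilon_{jl})\,e^{D(x)-D(x-e_l)},$$

and otherwise $s_l(x'')=0$. Since $D(x-e_l)\ge0$, summing over $l$ yields

$$(1-\varepsilon)S(x'')\le S(x)-\sigma_i-\sigma_j+\varepsilon(g_i+g_j)+I,\qquad I=\sum_{l\ne i,j}s_l(x)\varepsilon_{il}\varepsilon_{jl}.$$

The term $I$ is the indirect effect. By (EC.2), $\varepsilon_{il}\le g_i$ and $\varepsilon_{jl}\le g_j$ for $l\ne i,j$. Hence $I\le g_i(\sigma_j-g_j)$ and $I\le g_j(\sigma_i-g_i)$. Multiplying these bounds and using $g(\sigma-g)\le\sigma^2/4$ gives $I\le\sigma_i\sigma_j/4$.

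By (K2), $S(x'')+g_i+g_j\le S(x)\le1$. With $H=3+S\in[3,4]$, we conclude that

$$H(x'')\le H(x)-\sigma_i-\sigma_j+\frac{\sigma_i\sigma_j}4+\varepsilon\le\frac{H(x-e_i)H(x-e_j)}{H(x)}+\varepsilon.$$

The last fraction is at least $9/4$, so

$$\log H(x'')\le\log H(x-e_i)+\log H(x-e_j)-\log H(x)+\tfrac49\varepsilon.$$

Lemma EC1(ii) now gives $m(x'')\le m(x-e_i)+m(x-e_j)-m(x)+\frac23\varepsilon$. Therefore $D^+(x)\ge D(x)-\varepsilon\ge0$.

**Proof of (K3).** The case $x_k=0$ is trivial. Fix $x$ with $x_i,x_k\ge1$, and put

$$y=x-e_i,\qquad x'=x-e_k,\qquad y'=y-e_k.$$

In this proof, $s_l$ and $N$ without an argument are evaluated at $y$. Sums run over products in stock at $x$.

*Step 1: Notation and basic bounds.* Define

$$g=s_i(x)-s_i,\quad u=\frac g{1+s_i},\quad a=\frac1{1+s_i(x)},\quad c=\frac{s_i}{1+s_i},\quad h=ag=\frac u{1+u}.$$

For $l\ne i$, let $u_l=s_l(x)/s_l-1$. If $x_i\ge2$, let

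$$d=\frac{s_i-s_i(y-e_i)}{1+s_i},\qquad d_l=1-\frac{s_l(y-e_i)}{s_l}.$$

If $x_i=1$, then $c=0$ and we set $d=d_l=0$. Conditions (K1)–(K3) give

$$0\le u_l\le u,\qquad0\le d_l\le d\le c\le1-a\le\tfrac12,\qquad N+u\le N(x)\le3.$$

Define the averages $\bar u$ and $\bar d$ by

$$N\bar u=(1+s_i)u+\sum_{l\ne i}s_lu_l,\qquad N\bar d=(1+s_i)d+\sum_{l\ne i}s_ld_l.$$

Then $N(x)=N(1+\bar u)$, and $N(y-e_i)=N(1-\bar d)$ when $x_i\ge2$. Let $\varphi=\bar u/u$, with $\varphi=0$ if $u=0$. For $u>0$,

$$N(1-\varphi)=1+\sum_{l\ne i}s_l(1-u_l/u).\tag{EC.4}$$

In particular, $\varphi\le2/3$.

The slack in (K3) at $x$ is measured by

$$\zeta=\frac{1+u}{1+u_k}\ge1,\qquad\eta=1-\frac1\zeta=\frac{u-u_k}{1+u}.$$

We must show that $\zeta^+\ge1$.

Let $z_l=s_l-s_l(y')\ge0$ and $\delta=s_k-s_k(x')$. By (EC.1),

$$s_i(x')=\zeta(s_i+h),\qquad z_i=s_id_k.\tag{EC.5}$$

We also have

$$\max\{0,h-\eta\}\le\delta\le z_k\le s_k,\qquad s_l(x')\ge(1-\delta)s_l(x)\quad(l\ne k).\tag{EC.6}$$

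To see this, put $\nu=(s_k(x)-s_k(x'))/(1+s_k(x))$ and $\varepsilon=u_k/(1+u_k)$. Applying (EC.2) with $k$ in place of $i$ gives $s_l(x')\ge(1-\nu)s_l(x)$ for $l\ne k$. Taking $l=i$ gives $\varepsilon\le\nu$. Hence

$$\delta=(1+s_k(x))\nu-s_k(x)\varepsilon\ge\nu\ge\varepsilon=h-\eta(1-\varepsilon).$$

Finally, $\delta\le z_k$ by (K2).

*Step 2: Reduction to two inequalities.* We claim that

$$N(x')/\zeta\le N\,(1+\bar u)^a,\tag{EC.7}$$

$$(1-c\bar d)\,N(x')/\zeta\le N(y')\,(1+\bar u)^a.\tag{EC.8}$$

These suffice. The formula for $s^+$ gives

$$\zeta^+=\zeta\cdot\frac{ae^{\lambda m(x)}+(1-a)e^{\lambda m(y)}}{(1-c)e^{\lambda m(y)}+ce^{\lambda m(y-e_i)}}\cdot e^{-\lambda(m(x')-m(y'))},$$

where the term with $y-e_i$ is absent if $x_i=1$. Let

$$\ell_+=\log N+a\log(1+\bar u),\qquad\ell_-=\log N+\log(1-c\bar d).$$

By convexity of the exponential and of $\psi$, the numerator is at least $e^{\lambda\psi(\ell_+)}$. By Lemma EC1(iii), the denominator is at most $e^{\lambda\psi(\ell_-)}$.

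Put $\ell=\log(N(x')/\zeta)$. The claims say that $\ell\le\ell_+$ and $\log N(y')\ge\ell-(\ell_+-\ell_-)$. By Lemma EC1(i),

$$m(x')-m(y')\le\log\zeta+\psi(\ell)-\psi\big(\ell-(\ell_+-\ell_-)\big)\le\log\zeta+\psi(\ell_+)-\psi(\ell_-).$$

Therefore $\zeta^+\ge\zeta^{1-\lambda}\ge1$.

*Step 3: Proof of (EC.7).* We have $2\le N(x')-s_i(x')\le N(x)-s_i(x)-\delta$. By (EC.5) and (EC.6),

$$N(x')/\zeta\le s_i+h+N(x)-s_i(x)-\delta-2\eta\le N(x)-g.$$

On the other hand, since $N(x)\le3$, $1-a\le1/2$ and $\bar u\le2u/3$,

$$N(1+\bar u)^a=N(x)(1+\bar u)^{a-1}\ge N(x)\big(1-(1-a)\bar u\big)\ge N(x)-u\ge N(x)-g.$$

*Step 4: Use of (K3) at neighboring states.* For every $l\ne i$,

$$(1-cd_l)\,s_l(x')\le\zeta\,(1+au_l)\,s_l(y').\tag{EC.9}$$

This is trivial if $x'_l=0$. Otherwise, let $U=e^V$, extended by zero outside the orthant, and let $\tilde U(v)=U(v)+(2w_i/r)U(v-e_i)$. Condition (K3) at a state $v$ says that

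$$\frac{\tilde U(v)\,U(v-e_i-e_k)}{\tilde U(v-e_i)\,U(v-e_k)}\ge1.$$

At $v=x$, this ratio equals $\zeta$. Passing to $v=x-e_l$ multiplies $\tilde U(x)$, $U(y')$, $\tilde U(y)$ and $U(x')$, respectively, by $r/(2w_l)$ times

$$s_l(1+au_l),\qquad s_l(y'),\qquad s_l(1-cd_l),\qquad s_l(x').$$

Thus (K3) at $x-e_l$ is (EC.9).

Now define

$$E=g-z_i\bar u+\sum_{l\ne i}s_l(y')u_l,\qquad F=(1+s_i)(1+a\bar u)d_k+\sum_{l\ne i}s_l(x')d_l.$$

Summing (EC.9) and using (EC.5), we obtain

$$\frac{N(x')-cF}\zeta\le N(y')+aE-\eta\big[2-z_i(1+a\bar u)\big]\le N(y')+aE-\tfrac32\eta.$$

The last step uses $z_i(1+a\bar u)\le s_i(1+u)/2\le s_i(x)/2\le1/2$. Since $c\le1/2$, inequality (EC.8) follows once we prove

$$N(y')+aE-\eta\le N(y')(1+\bar u)^a,\tag{EC.10}$$

$$F\le\bar d\,N(x')+\eta.\tag{EC.11}$$

*Step 5: Proof of (EC.10).* If $u=0$, then $E=0$ and the claim is immediate. Let $u>0$. From the definitions,

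$$\bar uN(y')-E=\sum_{l\ne i}z_l(u_l-\bar u).$$

For $l\ne i,k$, inequality (EC.2) at $y$, with $k$ in place of $i$, gives $z_l\le s_lz_k$. Also,

$$u_l-\bar u\ge-\varphi(u-u_l),\qquad u_k-\bar u=(1-\varphi)u-\eta(1+u).$$

Put $C_0=1-N\varphi(1-\varphi)\in[1/4,1]$. Using (EC.4) and then (EC.6),

$$\begin{aligned}\bar uN(y')-E&\ge z_kuC_0-z_k\eta(1+u)\\&\ge huC_0-\eta(1+u)(h+z_k)\\&\ge huC_0-\eta/a.\end{aligned}$$

The last line uses $h+z_k\le S(x)\le1$ and $1+u\le1/a$.

Let $\beta=(1+u)(1-a)$. Then $N+2\beta\le N+u+1\le4$, so

$$N\varphi-N(1-\beta/2)\varphi^2\le\frac N{4-2\beta}\le1.$$

This says that $C_0\ge N\beta\varphi^2/2$. Hence $huC_0\ge N(1-a)\bar u^2/2$. Since $N(y')\le N$,

$$aE-\eta\le N(y')\Big(a\bar u-\tfrac12a(1-a)\bar u^2\Big)\le N(y')\big((1+\bar u)^a-1\big),$$

where the last step is Taylor's inequality.

*Step 6: Proof of (EC.11).* If $d=0$, then $F=0$. Let $d>0$, and define

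$$\omega=\bar d/d,\qquad f_l=d_l/d\in[0,1],\qquad\rho=\sum_{l\ne i}s_l(1-f_l).$$

As in (EC.4), $N(1-\omega)=1+\rho$. Since $(1+s_i)a\bar u=\varphi h$,

$$\bar dN(x')-F=\bar d\,(s_i(x')-s_i)+(1+s_i)(d-d_k)-\varphi hd_k+\sum_{l\ne i}(s_l(x')-s_l)(\bar d-d_l).$$

Here $s_i(x')-s_i\ge h$. The summand for $l=k$ equals $\delta(1-\omega)d-\delta(d-d_k)$, and $\delta\le1$. Writing $\sum'$ for a sum over $l\ne i,k$, we get

$$\frac{\bar dN(x')-F}d\ge h(\omega-\varphi)+\delta(1-\omega)+{\sum}'(s_l(x')-s_l)(\omega-f_l).$$

By (EC.2), we can write $s_l(x)-s_l=hv_ls_l(x)$ with $v_l\in[0,1]$. By (EC.6), $0\le s_l(x)-s_l(x')\le\delta s_l(x)$. Since $\omega-f_l\le\omega(1-f_l)$, the right side above is at least $\delta C_1+hC_2$, where

$$C_1=1-\omega-\omega{\sum}'s_l(x)(1-f_l),\qquad C_2=\omega-\varphi+{\sum}'s_l(x)v_l(\omega-f_l).$$

Clearly $C_1\le1$. From $N+u\le3$ we have $(N-1)(1+u)\le9/4$, and so

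$$NC_1\ge1+\rho-(N-1-\rho)(1+u)\rho\ge1-\tfrac54\rho+\rho^2>0.$$

By (EC.6), $\delta C_1+hC_2\ge h(C_1+C_2)-\eta$. It remains to show that $C_1+C_2\ge0$ when $h>0$. Rearranging,

$$C_1+C_2=1-\varphi-\omega P-(1-\omega)Q,$$

where

$$P={\sum}'s_l(x)(1-v_l)(1-f_l),\qquad Q={\sum}'s_l(x)v_lf_l.$$

The identity $s_l(x)(1-v_l)=s_l(1-u_l/u)$ shows that $P\le\rho$. With (EC.4), it also shows that $N(1-\varphi)\ge1+P$. Moreover, $Q\le S(x)-\rho\le6/7-\rho$. Therefore

$$\begin{aligned}N(C_1+C_2)&\ge1-(S(y)-\rho)P-(1+\rho)Q\\&\ge1-\big(\tfrac67-\rho\big)(1+2\rho)\ \ge\ 1-\tfrac{361}{392}\ >\ 0.\end{aligned}$$

Thus $\bar dN(x')-F\ge-\eta d\ge-\eta$. This proves (EC.11) and the proposition. ∎

## EC.3. Proofs of Theorem 1 and Corollary 2

For $V_0=0$, each $s_l$ equals $2w_l/r$ while product $l$ is in stock. Conditions (K2) and (K3) are then immediate, and (K1) is Lemma EC1(iv). By Proposition 3, $V_t\in\mathcal K$ for all $t$.

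Parts (b) and (c) of the theorem restate (K2). They imply that $m_t(x)$ is non-decreasing in $x$. Part (a) follows from

$$\Delta_jV_t(x)-\Delta_jV_{t-1}(x)=\lambda_t\big(m_t(x)-m_t(x-e_j)\big).$$

Part (a) and (3) give $m_{t+1}\le m_t$, which proves (d).

For the corollary, compute $s$ and $N$ from $V_{t-1}$. Up to a constant, $p_{jt}=m_t-\log s_j$, which is non-increasing in $x_j$ by (EC.3). For $k\in J$, the difference $p_{jt}-p_{kt}$ equals $\log(s_k/s_j)$ up to a constant. It is non-increasing in $x_j$ by (K2) and (K3). For $k\notin J$, the difference is $\Delta_jV_{t-1}$, and Theorem 1(c) applies.

The purchase probability of $j$ is $s_j\Phi'(S)=(s_j/N)\,\psi'(\log N)$. Both factors are non-decreasing in $x_j$, by (EC.3) and the convexity of $\psi$. This proves (a).

Part (b) follows from the monotonicity of $m_t$, since the total purchase probability is $m_t/(1+m_t)$. Part (c) follows from Theorem 1(b). ∎

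## EC.4. Proof of Proposition 5

Let $f=e^{V_{h+4}}$. The sequence is indexed by a parameter $\bar m\to\infty$, and $C$ denotes constants independent of $\bar m$. By (1), the expected revenue from an arriving customer satisfies

$$\sum_j\alpha_jp_j\le\sum_j\alpha_j\log w_j+(\text{number of products}).\tag{EC.12}$$

*Step 1: Parameters.* Define $c_0>c_1>\cdots$ by $c_4=(\log\bar m)^2$ and $c_{s-1}=c_se^{c_s}$. Set

$$s_0=\lfloor\tau e^{\bar m}\rfloor,\qquad K=\lfloor\bar m/c_{s_0}\rfloor,\qquad w_*=e^{c_0},\qquad T=h+K+s_0.$$

The recursion gives $c_s^2\le c_{s-1}-c_s$ and

$$\frac1{c_s}-\frac1{c_{s-1}}=\frac{1-e^{-c_s}}{c_s}\in\Big[\frac1{1+c_s},1\Big].$$

For large $\bar m$, we have $1\le c_5\le2\log\log\bar m$. For $5\le s\le s_0$, it follows that

$$\frac{s-4}{1+c_5}\le\frac1{c_s}\le s,\qquad\sum_{i>s}c_i^2\le c_s,\qquad\sum_{i=s+1}^{s_0}c_i=\log\frac{c_s}{c_{s_0}}.\tag{EC.13}$$

In particular, $K\to\infty$, $K\le e^{2\bar m}$ and $Kc_{s_0}=\bar m-o(1)$. Also $c_3\ge\bar m^2$, so $c_2\ge K^3$ and $c_1\ge e^{K^3}$.

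*Step 2: A change of variables.* If the firm has $y$ premium units and $h+y+s$ periods left, call $s$ the *slack*. Define

$$v(y,s)=y(c_0-\log c_s)-\log y!,\qquad Z_{y,s}(x)=\exp\big(\hat V_{h+y+s}(y,x)-v(y,s)\big).$$

Then $Z_{0,4}=f$. We take $C_*=v(K,s_0)$, so the goal is $Z_{K,s_0}\to e^{\tau L}f$.

For $s\ge1$, put $m=yc_s$. Then $v(y,s)-v(y,s-1)=m$, and for $y\ge1$ we have $w_*e^{v(y-1,s)-v(y,s-1)}=me^m$. Equation (3) becomes

$$Z_{y,s}=Z_{y,s-1}\exp\left\{W\left(\frac{me^mZ_{y-1,s}+LZ_{y,s-1}}{Z_{y,s-1}}\right)-m\right\},\tag{EC.14}$$

with the premium term absent when $y=0$.

At zero slack, we claim that

$$1\le Z_{y,0}\le e^{K^2}\quad(0\le y\le K),\qquad Z_{0,0}\le C.\tag{EC.15}$$

The second bound is immediate. Offering only the premium product for $y$ periods earns $yW(w_*)\ge y(c_0-\log c_0)$, which gives the lower bound.

For the upper bound, let $\delta=\prod_{t\le h}(1-\lambda_t)>0$. If $y'$ premium units enter the last $h$ periods, at most $(1-\delta)y'$ are sold in expectation. By (EC.12), those periods earn at most $(1-\delta)c_0y'+C$. Charging $(1-\delta)c_0$ for each earlier premium sale and using (2),

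$$\hat V_{h+y}(y,x)\le(1-\delta)c_0y+yW\Big(e^{\delta c_0}+\sum_lw_l\Big)+C\le y(c_0-\log c_0+C)+C.$$

Thus $\log Z_{y,0}\le C(1+y)+\log y!\le K^2$ for large $\bar m$.

*Step 3: A reference chain.* Start at $(K,s_0)$. From $(y,s)$, move to $(y-1,s)$ with probability $m/(1+m)$, where $m=yc_s$, and to $(y,s-1)$ otherwise. Let $K_s$ be the value of $y$ when the chain leaves level $s$, and let $M_s=c_sK_s$.

Equivalently, give the $K$ units independent standard exponential lifetimes, and let level $s$ last for time $c_sE_s$, with independent standard exponentials $E_s$. Given these durations, $K_s$ is binomial with parameters $K$ and $\exp(-\sum_{i=s}^{s_0}c_iE_i)$.

With $K_{s_0+1}=K$, it follows that $\mathbb EK_s=\mathbb EK_{s+1}/(1+c_s)$. The expected number of premium sales at level $s$ is therefore $\mathbb EM_s$. Moreover, for $s<s_0$,

$$\frac{\mathbb EM_s}{\mathbb EM_{s+1}}=\frac{e^{c_{s+1}}}{1+c_{s+1}e^{c_{s+1}}}\le1,$$

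so $\mathbb EM_s\le\bar m$ for all $s$.

A union bound gives $\mathbb P(K_4\ge1\mid K_5=y)\le\sum_{i=1}^y1/(ic_4)$. By Jensen's inequality and $\mathbb EK_5\le\bar m$,

$$\mathbb P(K_4\ge1)\le\frac{1+\log(1+\bar m)}{c_4}\to0.\tag{EC.16}$$

Likewise, $\mathbb P(K_1\ge1\mid K_5)\le K/c_1$.

*Step 4: A moment bound.* Let $\hat\tau=\sum_{s=5}^{s_0}e^{-M_s}$. We show that, for each fixed $p\ge1$,

$$\limsup\|\hat\tau\|_p\le\tau.\tag{EC.17}$$

Put $\xi_s=c_sE_s+\sum_{i=s+1}^{s_0}c_i(E_i-1)$. By (EC.13), the conditional mean of $M_s$ given the durations is $Kc_{s_0}e^{-\xi_s}$. The binomial Laplace transform and the inequality $1-e^{-a}\ge a/(1+a)$ give, for any $z>0$,

$$\|e^{-M_s}\|_p\le\exp\Big(-\frac{Kc_{s_0}e^{-z}}{1+pc_s}\Big)+\mathbb P(\xi_s>z)^{1/p}.\tag{EC.18}$$

Since $e^{-a}/(1-a)\le e^{a^2}$ on $[0,1/2]$, we have $\mathbb Ee^{\gamma\xi_s}\le2e^{\gamma^2c_s}$ for $0\le\gamma\le1/(2c_s)$. Taking $\gamma=\min\{z,1\}/(2c_s)$ yields

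$$\mathbb P(\xi_s>z)\le2\exp\Big(-\frac{z\min\{z,1\}}{4c_s}\Big).$$

For $s\le\bar m^8$, take $z=\frac12\log\bar m$. The sum of (EC.18) over these $s$ is at most

$$\bar m^8\exp\Big(-\frac{\sqrt{\bar m}}{2(1+pc_5)}\Big)+2\sum_{s\ge5}\exp\Big(-\frac{(s-4)\log\bar m}{8p(1+c_5)}\Big)\to0.$$

For $s>\bar m^8$, we have $c_s\le\bar m^{-7}$, and we take $z=\bar m^{-2}$. The sum over these $s$ is at most

$$s_0\big(e^{-\bar m+o(1)}+2e^{-\bar m^3/(4p)}\big)\to\tau.$$

Minkowski's inequality proves (EC.17).

*Step 5: Upper bound.* The function $e^W$ is concave. Its tangent at $me^m$ gives $e^{W(z)}\le(z+e^m)/(1+m)$. Hence (EC.14) implies

$$Z_{y,s}\le\frac m{1+m}Z_{y-1,s}+\frac1{1+m}(1+e^{-m}L)Z_{y,s-1}.$$

The operator $L$ has non-negative entries, so $\prod_{s=5}^{s_0}(1+e^{-M_s}L)\le e^{\hat\tau L}$ entrywise. Iterating along the chain gives

$$Z_{K,s_0}\le\mathbb E\big[e^{\hat\tau L}Z_{K_5,4}\big].$$

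From $(y,4)$, continue the iteration until the chain reaches $(0,4)$ or zero slack. By (EC.15),

$$Z_{y,4}\le f+C\,\mathbb P(K_4\ge1\mid K_5=y)+Ce^{K^2}K/c_1.$$

The last term tends to zero. On $B$, the entries of $e^{\hat\tau L}$ are fixed polynomials in $\hat\tau$ with non-negative coefficients. Therefore (EC.16), (EC.17) and the Cauchy–Schwarz inequality give

$$\limsup Z_{K,s_0}\le e^{\tau L}f.$$

*Step 6: Lower bound.* Let $(\pi_0,\pi_1,\dots,\pi_n)$ be a probability vector with $\pi_0>0$ and with $\pi_l=0$ when $x_l=0$. Bound $W$ in (EC.14) from below using (2), with

$$\alpha_*=\frac m{1+m},\qquad\alpha_l=\frac{\pi_l}{1+m}\quad(l=0,1,\dots,n).$$

This shows that $\log Z$ is at least its expected value at the next state plus the reward

$$\frac m{1+m}\log\pi_0+\frac1{1+m}\sum_{l\ge1}\pi_l\Big(1+\log\frac{w_l\pi_0}{\pi_l}\Big).\tag{EC.19}$$

Under these choices, $(y,s)$ follows the reference chain. When $s$ falls, product $l$ is sold with probability $\pi_l$.

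The choice $\pi_0=1$ has zero reward. With (EC.15), it shows that $\log Z\ge0$ everywhere and that

$$\log Z_{y,4}\ge\mathbb P(K_4=0\mid K_5=y)\log f.\tag{EC.20}$$

For $s\ge4$, let $f_s=(1+e^{-\bar m}L)^{s-4}f$. Then $1\le f_s\le e^{\tau L}f$ for $s\le s_0$. At each level $s\ge5$, choose

$$\pi_0=\frac{f_{s-1}(x)}{f_s(x)},\qquad\pi_l=\frac{e^{-\bar m}w_lf_{s-1}(x-e_l)}{f_s(x)}.$$

Thus $1-\pi_0=O(e^{-\bar m})$. These probabilities do not depend on $y$, so the inventories $x$ at successive levels are independent of the reference chain.

Over level $s$, the expected sum of $m/(1+m)$ is $\mathbb EM_s\le\bar m$, and the expected sum of $1/(1+m)$ is 1. Given the inventory $x$ on entering level $s$, the expected rewards (EC.19) at that level plus the expected value of $\log f_{s-1}$ on leaving are therefore at least

$$\begin{aligned}&\bar m\log\pi_0+(1+\bar m)(1-\pi_0)+\log f_{s-1}(x)\\&\qquad=\log f_s(x)+(1+\bar m)(\log\pi_0+1-\pi_0)\\&\qquad\ge\log f_s(x)-C\bar me^{-2\bar m}.\end{aligned}$$

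Summing over the levels and using (EC.16) and (EC.20), we obtain $\log Z_{K,s_0}\ge\log f_{s_0}-o(1)$. Finally, $f_{s_0}\to e^{\tau L}f$. ∎

## EC.5. Proof of Proposition 6

Fix an integer $X\ge4$ and let $M\to\infty$. Set

$$w=e^{M^5}(1,\,1,\,e^M,\,e^{-M}),\qquad\tau=e^{M^2-M^5},\qquad(\lambda_1,\lambda_2,\lambda_3)=\big(M^{-2},\,1,\,\tfrac12\big).$$

We prove (5) with $\lambda_2=1$. Once $X$ and $M$ are fixed, continuity allows us to lower $\lambda_2$ slightly.

Let $\tilde L=e^{-M^5}L$, $\Gamma=M^5-\log M^5$ and $\Lambda_t=\lambda_1+\dots+\lambda_t$. All inventory vectors below lie in the box $0\le z\le(X,X,1,1)$.

*Step 1: The last seven periods.* We have $W(e^{M^5+y})=\Gamma+y+o(1)$, uniformly for $y=O(M)$. Induction in (3) gives, for $t\le7$ and $|z|\ge t$,

$$V_t(z)=\Lambda_t\Gamma+\log Q_t(z)+o(1),\qquad Q_0=1,\quad Q_t=Q_{t-1}^{1-\lambda_t}(\tilde LQ_{t-1})^{\lambda_t},$$

with $\log Q_t=O(M)$. Let $P_1=\tilde L1$ and $P_2=\tilde L^21$. Since $\lambda_1M\to0$,

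$$Q_1\to1,\qquad Q_2\sim P_1,\qquad Q_3\sim\sqrt{P_1P_2},\qquad Q_7=\tilde L^4Q_3.$$

Seven customers arrive with probability $M^{-2}/2$. If $|z|\le6$, expected sales are thus at most $\Lambda_7-M^{-2}/2$. In that case, (EC.12) gives

$$V_7(z)\le\Lambda_7\Gamma-M^3/2+O(M).$$

*Step 2: The dominant term.* Let $x=(X,X,x_3,x_4)$. Then

$$e^{G(x)}=\sum_{d=0}^{|x|}\frac{e^{dM^2}}{d!}\big(\tilde L^de^{V_7}\big)(x).$$

A term with $d\le|x|-7$ has logarithm $\Lambda_7\Gamma+dM^2+O(M)$. A term with larger $d$ has logarithm at most $\Lambda_7\Gamma-M^3/2+O(M^2)$. The term $d=|x|-7$ therefore dominates.

Expanding $\tilde L^{|x|-3}Q_3$ by the multinomial theorem, we find

$$G(x)=(\text{affine function of }x_3,x_4)+\log\frac{(|x|-3)!}{(|x|-7)!}+\log Y_{x_3x_4}+o(1),\tag{EC.21}$$

where

$$Y_{x_3x_4}=\lim_{M\to\infty}\ \sum_{z\le x,\ |z|=3}\sqrt{P_1(z)P_2(z)}\;e^{-Mz_3-M(x_4-z_4)}\,\frac{X!}{(X-z_1)!}\,\frac{X!}{(X-z_2)!}.$$

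*Step 3: Evaluation.* Only terms with $z_4=x_4$ survive the limit. Up to exchanging products 1 and 2, the relevant values are:

| $z$ | $\lim e^{-Mz_3}\sqrt{P_1P_2}$ | $z$ | $\lim e^{-Mz_3}\sqrt{P_1P_2}$ |
|---|---|---|---|
| $(3,0,0,0)$ | $1$ | $(2,0,0,1)$ | $1$ |
| $(2,1,0,0)$ | $\sqrt6$ | $(1,1,0,1)$ | $2$ |
| $(2,0,1,0)$ | $\sqrt2$ | $(1,0,1,1)$ | $\sqrt2$ |
| $(1,1,1,0)$ | $2$ | | |

Consequently,

$$\begin{aligned}Y_{00}&=2X(X-1)(X-2)+2\sqrt6\,X^2(X-1),\\Y_{10}&=Y_{00}+2\sqrt2\,X(X-1)+2X^2,\\Y_{01}&=2X(X-1)+2X^2,\\Y_{11}&=Y_{01}+2\sqrt2\,X.\end{aligned}$$

The affine part of (EC.21) cancels in (5), and the factorial term contributes a second difference of order $X^{-2}$. As $M\to\infty$, the left side of (5) minus the right side thus converges to

$$\log\frac{Y_{11}}{Y_{01}}-\log\frac{Y_{10}}{Y_{00}}+O(X^{-2})=\left(\frac{\sqrt2}2-\frac{1+\sqrt2}{1+\sqrt6}\right)\frac1X+O(X^{-2}).$$

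The coefficient of $1/X$ is positive because $\sqrt{12}>2+\sqrt2$. Choosing first $X$ and then $M$ sufficiently large proves (5). ∎
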